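# Exact Learning of Non-Collapsing Shallow Theories by Testing on Subterms

Claude

*Autonomous unpublished manuscript*

## Abstract

An equational theory is *non-collapsing shallow* if it has a finite presentation whose variables all occur at depth one. Caulfield and Tiwari showed that, over a fixed signature, such theories can be learned in polynomial time from a minimally adequate teacher. The learned presentation is canonical and at most polynomially larger than a smallest one.

This paper gives a short, self-contained proof of that theorem, with the same canonical presentation and the same size bounds. The learner stores the subterms of its counter-examples and conjectures every equation over them that passes all tests on them. It never analyzes a counter-example, and it need not know whether one is positive or negative. At most $2n+2d$ equivalence queries are made, where $n$ counts the inequivalent ground terms at depth one in the target presentation and $d$ is the maximum arity.

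## 1. Introduction

A finite set of equations can describe a program or a data type, so inferring equations from their ground consequences is a basic synthesis problem. Grammatical inference supplies a model for it. In the model of Angluin (1987), a *minimally adequate teacher* answers membership queries and responds to incorrect hypotheses with counter-examples. Angluin showed that regular languages can be learned from such a teacher in polynomial time, and Sakakibara (1990) extended her method to trees.

Shallow theories were introduced by Comon et al. (1994). Caulfield and Tiwari (n.d.) proved that the non-collapsing ones are learnable in Angluin's model, and theirs is the only proof we know. Their learner discovers the *essential classes* of the target one at a time. It first uses auxiliary constants to stand for variables, and then simulates these constants by terms that it believes to be inessential. When that belief fails, it traces a derivation of the counter-example, locates the term at fault, and searches for a replacement. Positive counter-examples are handled by a separate recursive procedure.

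The aim of this paper is to remove all of these procedures. Our learner keeps a single set of terms, which serves both as the ground arguments of its equations and as the test values for their variables. Two observations bound the number of rounds. A negative counter-example contributes a new equivalence class, and once there are enough classes the tests are reliable. A positive counter-example contributes a new class that occurs at depth one in the target presentation. The canonical presentation is extracted once, at the end.

Several ingredients are borrowed. The canonical presentation is that of Caulfield and Tiwari. Our Lemma 1 recasts their Lemma 3, the counting in our Lemma 2 and Theorem 4 follows their Lemma 4 and Theorems 6 and 7, and the induction in our Lemma 7 resembles their Proposition 2. None of their results is assumed. Storing all subterms of a counter-example is the tree form of Angluin's rule of storing all prefixes. Keeping every rule that survives finitely many tests is familiar from distributional learning (Clark, 2010; Yoshinaka, 2015) and from QuickSpec (Claessen et al., 2010). Our contribution is to show that these two rules alone learn the whole class.

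## 2. Notation and Background

We use standard notation for terms (Baader and Nipkow, 1999). Fix a finite signature $\Sigma$ with at least one constant and with maximum arity $d\ge 1$. (If $d=0$, there are only finitely many ground equations and the problem is trivial.) The *size* $\|\cdot\|$ of a term, an equation, or a set of equations is its number of symbol and variable occurrences. Terms are always written out as trees.

Throughout, an *equation* is a non-collapsing shallow one. That is, it has the form
$$f(u_1,\dots,u_k)\approx g(u_{k+1},\dots,u_{k+l}),$$
where $f,g\in\Sigma$ may be constants and each *argument* $u_i$ is a variable or a ground term. Every ground equation has this form. There are at most $2d$ arguments, so we take all variables from $V:=\{x_1,\dots,x_{2d}\}$. A *presentation* is a finite set of equations. An axiom $x\approx t$ with $x$ not in $t$ needs no separate treatment: it identifies all ground terms, as do the equations $f(x_1,\dots,x_k)\approx c$ for $f\in\Sigma$ and a fixed constant $c$.

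We write $s\approx_F t$ if the presentation $F$ proves $s\approx t$, and $F\equiv_G F'$ if $F$ and $F'$ prove the same ground equations. We need two textbook facts about ground terms $s$ and $t$:

- $s\approx_F t$ if and only if $s$ can be changed into $t$ by finitely many steps, each replacing one side of a ground instance of an equation of $F$ by the other side.
- If $s\approx_F t$, then $s$ and $t$ have the same value in every algebra satisfying $F$.

Fix a target presentation $E$. We assume it is nonempty, adding an equation $c\approx c$ if necessary. Ground terms are *equivalent*, written $s\sim t$, if $s\approx_E t$. In that case the equation $s\approx t$ is *true*. An equation is *valid* if all of its ground instances are true. By the first fact above, valid equations prove only true ground equations. The class of a ground term $t$ is $[t]$. For a set $S$ of ground terms, $[S]$ is the union of the classes that $S$ meets.

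Let $D_E$ contain one ground argument of $E$ from each class that has one, and let $n:=|D_E|$. Then $n\le 2d|E|$.

Finally, fix a polynomial-time total order $<$ on ground terms such that $\|s\|<\|t\|$ implies $s<t$, and such that decreasing an argument of a term decreases the term. One example compares sizes first and breaks ties lexicographically in prefix notation. Let $a$ be the least ground term, which is a constant.

## 3. Structure of Non-Collapsing Shallow Theories

This section isolates the property of the target that drives the proof and draws two consequences for finite tests. It then defines the canonical presentation and bounds its size. The four proofs are in the appendix.

### 3.1 Supports

For a map $h$ from ground terms to ground terms, and a ground term $t=f(t_1,\dots,t_k)$, let
$$t^h:=f(h(t_1),\dots,h(t_k)).$$
Given a set $D$ of ground terms, call $h$ a *$D$-map* if $u\sim v$ implies $h(u)\sim h(v)$, and $h(u)=u$ for all $u\in[D]$. Call $D$ a *support* if
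$$s\sim t \implies s^h\sim t^h \qquad\text{for every $D$-map } h.$$
Thus a true equation stays true when its arguments outside $[D]$ are consistently replaced. The name is taken from the analogous notion for nominal sets (Gabbay and Pitts, 2002).

**Lemma 1** *If $F\equiv_G E$ and every ground argument of $F$ lies in $[D]$, then $D$ is a support. In particular, $D_E$ is a support.*

### 3.2 Testing Equations on a Finite Set

Let $S$ be a finite nonempty set of ground terms. An *$S$-equation* is an equation whose arguments lie in $S\cup V$. Define
$$H(S):=\{\,e \mid e \text{ is an $S$-equation and } e\sigma \text{ is true for every } \sigma:V\to S\,\}.$$

**Lemma 2** *If $S$ meets every class, or at least $n+2d$ classes, then every equation in $H(S)$ is valid.*

We say that $e'$ *subsumes* $e$, written $e\preceq e'$, if $e$ can be obtained from $e'$ by substituting variables or ground terms for variables and then replacing ground arguments by equivalent ones. This relation is reflexive and transitive.

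**Lemma 3** *Let $D$ be a support, and let $e$ be a valid equation with no ground argument in $[D]\setminus[S]$. Then some member of $H(S)$ subsumes $e$.*

### 3.3 The Canonical Presentation and Its Size

A valid equation $e$ is *maximal* if every valid $e'$ with $e\preceq e'$ also satisfies $e'\preceq e$. Note that each ground argument of $e$ is then equivalent to a ground argument of $e'$.

Let $E_{rep}$ be the set of maximal equations in which each ground argument is the least term of its class and the variables are numbered in order of first occurrence. Equations with identical sides are omitted. By definition, $E_{rep}$ depends only on $\sim$ and $<$. Section 4.4 shows that $E_{rep}\equiv_G E$.

Maximal equations, with their ground arguments read as classes, are the *maximally generalized signature equations* of Caulfield and Tiwari, where generalization acts on both sides together. So $E_{rep}$ is their canonical presentation.

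**Theorem 4** *We have $|E_{rep}|\le|\Sigma|^2(2d|E|+4d)^{2d}$ and $\|E_{rep}\|\le|E_{rep}|\,(\|E\|(2d)^{2d}+2)$.*

## 4. Learning From Membership and Equivalence Queries

The learner knows $\Sigma$ and $<$, and may ask two kinds of queries.

- *Membership query:* It submits a ground equation over $\Sigma$ and is told whether the equation is true.
- *Equivalence query:* It submits a presentation $F$ over $\Sigma$, which is accepted if $F\equiv_G E$. Otherwise it receives a ground *counter-example*. This is either *positive* (true but not provable from $F$) or *negative* (provable from $F$ but not true).

**Theorem 5** *There is a deterministic learner that outputs $E_{rep}$ after at most $2n+2d$ equivalence queries. Its running time is polynomial in $n$ and $m$, where $m\ge1$ bounds the sizes of the counter-examples received. The output satisfies $E_{rep}\equiv_G E$ and the bounds of Theorem 4.*

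The learner sees only the ground theory of $E$. The bounds therefore hold with $E$ replaced by any ground-equivalent presentation, including a smallest one.

The algorithm is as follows.

1. Set $S:=\{a\}$.
2. Compute $H(S)$ by membership queries and submit it as an equivalence query.
3. If a counter-example is returned, add all subterms of both its sides to $S$ and go to step 2.
4. Otherwise, compute $E_{rep}$ from $S$ as in Section 4.4 and return it.

The set $S$ is always finite, nonempty and closed under subterms. The next two lemmas hold for every such set.

### 4.1 Negative Counter-Examples

**Lemma 6** *Every negative counter-example to $H(S)$ has a subterm outside $[S]$.*

**Proof** For each class $C$ choose $\rho(C)\in S$, taking $\rho(C)\in C$ whenever $C$ meets $S$. Define an algebra $A$ on the set of all classes by
$$f^A(C_1,\dots,C_k):=[f(\rho(C_1),\dots,\rho(C_k))].$$
By induction, a ground term $t$ whose subterms all lie in $[S]$ has value $[t]$ in $A$. This applies in particular to the members of $S$.

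We claim that $A$ satisfies each $l\approx r\in H(S)$. Assign a class $C_x$ to each variable $x$, and put $x\sigma:=\rho(C_x)$. For each argument $u$ of the equation, $\rho$ sends the value of $u$ to a term equivalent to $u\sigma$. Hence $l$ and $r$ have values $[l\sigma]$ and $[r\sigma]$. These are equal because $\sigma$ takes values in $S$.

Now suppose that $s\approx_{H(S)}t$ and that all subterms of $s$ and $t$ lie in $[S]$. Evaluating in $A$ gives $[s]=[t]$, so $s\approx t$ is true. ■

### 4.2 Positive Counter-Examples

**Lemma 7** *Let $D$ be a support. Every positive counter-example to $H(S)$ has a subterm in $[D]\setminus[S]$.*

**Proof** Suppose that $s\sim t$ and that no subterm of $s$ or $t$ lies in $[D]\setminus[S]$. Let $U_k$ consist of $S$ together with the subterms of $s$ and $t$ of size at most $k$. We show by induction on $k$ that $H(S)$ proves every true equation between members of $U_k$. For large $k$ this includes $s\approx t$.

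A true equation between members of $U_0=S$ is an $S$-equation, so it belongs to $H(S)$.

Let $e$ be a true equation between members of $U_{k+1}$. Its arguments lie in $U_k$, so none is in $[D]\setminus[S]$. By Lemma 3, some $e'\in H(S)$ subsumes $e$. Let $\sigma$ send each variable of $e'$ to the argument of $e$ at one of that variable's positions. Corresponding arguments of $e'\sigma$ and $e$ are then equivalent members of $U_k$, so by induction $H(S)$ proves them equal. Since $H(S)$ proves $e'\sigma$, it proves $e$. ■

### 4.3 Counting Queries

By Lemma 7 with $D=D_E$, each positive counter-example adds to $[S]$ at least one of the $n$ classes of $D_E$. So there are at most $n$ positive counter-examples.

By Lemma 6, each negative counter-example increases the number of classes that $S$ meets. This number starts at $1$, and by Lemma 2 no negative counter-example exists once it reaches $n+2d$. So there are at most $n+2d-1$ negative counter-examples. A hypothesis is therefore accepted within $2n+2d$ equivalence queries.

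At all times, $S$ has at most $(2n+2d)m$ members, each of size at most $m$. There are at most $|\Sigma|^2(|S|+2d)^{2d}$ $S$-equations, and each is tested under $|S|^{2d}$ substitutions. Since $\Sigma$ is fixed, steps 1–3 take polynomial time.

### 4.4 Extracting $E_{rep}$

Let $S$ be the final set, so that $H(S)\equiv_G E$. Lemma 1 with $F=H(S)$ shows that $S$ is itself a support. Let $R$ consist of the least term of each class that $S$ meets. Then $[R]=[S]$, $|R|\le|S|$, and the members of $R$ have size at most $m$.

*The set $R$ is closed under subterms.* Let $h$ be the $S$-map that sends every term outside $[S]$ to $a$. Take $r\in R$ and $s\in S$ with $r\sim s$. Then $r^h\sim s^h=s\sim r$ and $r^h\le r$, so $r^h=r$. Since $h$ takes values in $[S]$, the arguments of $r$ lie in $[S]$. Each is least in its class, as otherwise $r$ could be decreased. So they lie in $R$.

*The set $R$ can be computed in polynomial time.* We list it in increasing order, in the manner of Knuth (1977). Let $R'$ be the part listed so far. The next member is the least term of $[S]\setminus[R']$, and by subterm closure its arguments lie in $R'$. We find it by querying each term $f(r_1,\dots,r_k)$ with all $r_i\in R'$ against the members of $S$ and $R'$. If none of these terms lies in $[S]\setminus[R']$, then $R'=R$.

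*We have $H(R)\equiv_G E$.* Since $[R]=[S]$, each member of $H(R)$ becomes a member of $H(S)$ when its ground arguments are replaced by equivalent terms of $S$. It is therefore valid, so $H(R)$ has no negative counter-example. Lemma 7, applied to $H(R)$ and the support $S$, shows that it has no positive one.

*The presentation $E_{rep}$ can be read off $H(R)$.* By Lemma 3, again with the support $S$, every valid equation is subsumed by a member of $H(R)$. This has two consequences. First, the ground arguments of maximal equations lie in $[R]$, so $E_{rep}\subseteq H(R)$. Second, a member of $H(R)$ is maximal exactly when it is maximal within $H(R)$.

Distinct members of $R$ are inequivalent, so subsumption within $H(R)$ is ordinary instantiation. The learner thus obtains $E_{rep}$ in polynomial time by computing $H(R)$, keeping its most general members, renumbering their variables, and dropping those with identical sides. Every discarded equation follows from those kept. Hence $E_{rep}\equiv_G H(R)\equiv_G E$, which completes the proof of Theorem 5. ■

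**Example 1** *Take the target from Example 3 of Caulfield and Tiwari: $\Sigma:=\{g:1,a:0,b:0,c:0\}$ and $E:=\{g(a)\approx g(b),\ g(b)\approx c\}$. For $S=\{a\}$, the equation $g(x_1)\approx c$ passes its only test, and the teacher may return $g(c)\approx c$. Now $S=\{a,c,g(c)\}$, and up to symmetry the only non-trivial member of $H(S)$ is $g(a)\approx c$. The teacher may then return $g(g(a))\approx g(g(b))$. After this, $S$ meets $4=n+2d$ classes and $E\subseteq H(S)$, so $H(S)$ is accepted. We get $R=\{a,b,c,g(c)\}$, and up to symmetry $E_{rep}$ consists of $g(a)\approx g(b)$, $g(a)\approx c$ and $g(b)\approx c$.*

## 5. Conclusion & Future Work

Collecting subterms and testing equations on them suffices to learn non-collapsing shallow theories, and the same lemmas yield the canonical presentation and its size. The simplification has a cost in membership queries: the learner keeps every subterm, so the counter-example size is raised to a power that depends on $d$.

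The argument does not settle the question of Caulfield and Tiwari about collapsing equations. For the axiom $f(x)\approx x$ over $\{f:1,g:1,a:0\}$, no finite set $D$ is a support. To see this, choose $u$ with $g(u)\notin[D]$. The $D$-map that sends $[g(u)]$ to $a$ and fixes all other terms turns the true equation $f(g(u))\approx g(u)$ into the false equation $f(a)\approx g(u)$. An extension would therefore need a weaker notion of support.

## References

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

Franz Baader and Tobias Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1999.

Benjamin Caulfield and Ashish Tiwari. Exact learning of equational theories. Manuscript, n.d.

Koen Claessen, Nicholas Smallbone, and John Hughes. QuickSpec: Guessing formal specifications using testing. In *Tests and Proofs (TAP)*. Springer, 2010.

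Alexander Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *International Colloquium on Grammatical Inference (ICGI)*. Springer, 2010.

Hubert Comon, Marianne Haberstrau, and Jean-Pierre Jouannaud. Syntacticness, cycle-syntacticness, and shallow theories. *Information and Computation*, 111(1):154–191, 1994.

Murdoch J. Gabbay and Andrew M. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects of Computing*, 13:341–363, 2002.

Donald E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

Yasubumi Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76(2–3):223–242, 1990.

Ryo Yoshinaka. General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 87–98, 2015.

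## Appendix

**Lemma 1** *If $F\equiv_G E$ and every ground argument of $F$ lies in $[D]$, then $D$ is a support. In particular, $D_E$ is a support.*

**Proof** Let $h$ be a $D$-map. Equivalent terms are joined by a chain of $F$-steps, so it suffices to prove $s^h\sim t^h$ when $s$ and $t$ differ by one step.

If the step is below the root, then $s$ and $t$ have the same root symbol and equivalent arguments. The same is then true of $s^h$ and $t^h$.

If the step is at the root, then up to symmetry $s=l\sigma$ and $t=r\sigma$ for some $l\approx r\in F$ and ground substitution $\sigma$. Put $x\tau:=h(x\sigma)$. Since $h$ fixes the ground arguments of $F$, we get $s^h=l\tau\sim r\tau=t^h$. ■

**Lemma 2** *If $S$ meets every class, or at least $n+2d$ classes, then every equation in $H(S)$ is valid.*

**Proof** Let $e\in H(S)$ and let $\tau$ be a ground substitution. If $S$ meets every class, then the values of $\tau$ are equivalent to members of $S$, so $e\tau$ is true.

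Otherwise, suppose $e$ has $v$ distinct variables, and hence at most $2d-v$ ground arguments. These arguments and $D_E$ together meet at most $n+2d-v$ classes, so $S$ meets at least $v$ other classes. Choose $\sigma:V\to S$ sending the variables of $e$ into distinct classes among these others. Then $e\sigma$ is true.

Let $h$ send all of $[x\sigma]$ to $x\tau$ for each variable $x$ of $e$, and fix all other terms. This is a $D_E$-map, and it turns $e\sigma$ into $e\tau$. By Lemma 1, $e\tau$ is true. ■

**Lemma 3** *Let $D$ be a support, and let $e$ be a valid equation with no ground argument in $[D]\setminus[S]$. Then some member of $H(S)$ subsumes $e$.*

**Proof** Let $C_1,\dots,C_p$ be the distinct classes of the ground arguments of $e$ that lie outside $[S]$. By assumption, these classes are also disjoint from $[D]$. Since $e$ has at most $2d$ arguments, there are distinct variables $y_1,\dots,y_p\in V$ that do not occur in $e$. Form $e'$ from $e$ by replacing each argument in $C_i$ by $y_i$, and each other ground argument by an equivalent member of $S$. Then $e'$ is an $S$-equation that subsumes $e$.

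Let $\sigma:V\to S$. The equation $e\sigma$ is true because $e$ is valid. Apply to it the $D$-map that sends all of $C_i$ to $y_i\sigma$ for each $i$ and fixes all other terms. The result is true because $D$ is a support. The map fixes $[S]$, so the arguments of the result are equivalent to the corresponding arguments of $e'\sigma$. Thus $e'\sigma$ is true, and $e'\in H(S)$. ■

**Theorem 4** *We have $|E_{rep}|\le|\Sigma|^2(2d|E|+4d)^{2d}$ and $\|E_{rep}\|\le|E_{rep}|\,(\|E\|(2d)^{2d}+2)$.*

**Proof** Start with $B:=D_E$ and repeat the following $2d$ times: if some term $f(b_1,\dots,b_k)$ with $k\ge0$ and all $b_i\in B$ lies outside $[B]$, add one such term to $B$. If there is no such term, then induction on terms shows that $B$ meets every class. So the final set $B$ has at most $n+2d$ members and satisfies the hypothesis of Lemma 2.

By Lemma 3 with the support $D_E\subseteq B$, each maximal equation is subsumed by a member of $H(B)$, and that member is valid by Lemma 2. The ground arguments of maximal equations therefore lie in $[B]$. Each argument in $E_{rep}$ is thus one of $2d$ variables or one of at most $n+2d$ least terms. This gives
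$$|E_{rep}|\le|\Sigma|^2(n+4d)^{2d}\le|\Sigma|^2(2d|E|+4d)^{2d}.$$

The members of $D_E$ have size at most $\|E\|-2$, and each addition to $B$ raises a size bound $z$ to at most $1+dz$. The members of $B$, and hence the least terms of their classes, therefore have size at most
$$d^{2d}(\|E\|-2)+(1+d+\dots+d^{2d-1})\le d^{2d}\|E\|.$$
So each equation of $E_{rep}$ has size at most $2+2d\cdot d^{2d}\|E\|\le 2+(2d)^{2d}\|E\|$. ■
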